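\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\oS}{\overline{S}}
\newcommand{\vare}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\AP}{\mathbf{A_P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
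\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{The Number of Measurements Needed to Recover\\ a Given Fusion Frame Sparse Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fusion frame model a signal has $N$ blocks, each lying in a known subspace of dimension at most $k$, and one observes $m$ linear combinations of the blocks. We attach to each signal a number $\kappa$, defined by semidefinite inequalities. We prove that $m\gtrsim\kappa\ln(eN/\kappa)+\ln(k/\vare)$ Bernoulli or Gaussian measurements suffice for mixed $\ell_1/\ell_2$ minimization to recover the signal with probability $1-\vare$. Conversely, $m\gtrsim\kappa$ measurements are necessary as soon as $\kappa\gtrsim\ln(Nk/\vare)$. Both statements hold for every family of subspaces and every signal. Estimating $\kappa$ by the angles between the subspaces improves the nonuniform recovery theorem of Ayaz: the cosines are replaced by their squares, and one multiplicative logarithm remains out of three.
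\end{abstract}

\section{Introduction}

Compressed sensing shows that an $s$-sparse vector in $\R^N$ can be reconstructed by convex optimization from about $s\ln(eN/s)$ random measurements \cite{CRT,Donoho,FR}. Fusion frames \cite{CK} lead to a vector valued version of this problem, introduced by Boufounos, Kutyniok and Rauhut \cite{BKR}. The signal consists of vectors $x_j\in W_j$, where $W_1,\dots,W_N\subset\R^d$ are known subspaces of dimension at most $k$, and $x_j\ne0$ only on an unknown set $S$ of $s$ indices. A measurement is a linear combination of the $x_j$ with scalar coefficients. One reconstructs the signal by minimizing the sum of the norms of the blocks.

It follows from \cite{BKR} that $m\gtrsim s\ln(eN/s)$ random measurements suffice for any subspaces. Fewer are needed if the subspaces are incoherent. Let $\Lambda_{j\ell}$ be the cosine of the smallest angle between $W_j$ and $W_\ell$ for $j\neq\ell$, let $\Lambda_{jj}=0$, and put $\lambda=\max\Lambda_{j\ell}$. Ayaz \cite[Theorem 3.1]{Ayaz} proved that a fixed signal is recovered with probability $1-\vare$ from
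\begin{equation}\label{old}
m\ge C\,(1+\|\Lambda_S\|_\infty)\ln(N)\ln(sk)\ln(\vare^{-1}),
\qquad \|\Lambda_S\|_\infty=\max_{\ell}\sum_{j\in S}\Lambda_{j\ell},
\end{equation}
Bernoulli measurements. The same paper gives the condition $m\gtrsim(1+\lambda s)\ln(Nsk)\ln(\vare^{-1})$, and a Gaussian version with squared logarithms. Ayaz, Dirksen and Rauhut \cite{ADR} obtained recovery of all $s$-sparse signals at once for $m\gtrsim(\ln^2s+\lambda s)(k+\ln N)+\ln(\vare^{-1})$. These conditions see the subspaces only through pairwise angles. They cannot distinguish identical subspaces from subspaces that merely intersect, and they do not tell how many measurements a given signal requires.

We answer the latter question up to one logarithm. We define a number $\kappa=\kappa(\bx)$, the \emph{congestion} of the signal, and show that
\[
m\gtrsim\kappa\ln(eN/\kappa)+\ln(k/\vare)
\]
measurements suffice (Theorem~\ref{main}), while recovery fails if $m+\ln(Nk/\vare)$ is below a small multiple of $\kappa$ (Theorem~\ref{converse}). Thus $\kappa$ takes over the role that sparsity plays in the scalar theory. No assumption is made on the subspaces or on $d$. We always have $\kappa\le1+2\max_\ell\sum_{j\in S}\Lambda_{j\ell}^2$, so the first theorem improves \eqref{old}. The gain can be much larger than this estimate suggests: there are tight fusion frames with $\Lambda_{j\ell}=1$ for all $j\ne\ell$ and $\kappa\le2$ for all signals. The logarithmic gap between the two theorems cannot be closed in terms of $\kappa$, $N$ and $k$. Like \eqref{old}, our results concern one fixed signal and exact measurements; we do not treat uniform recovery or noise.

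The proof starts from the golfing scheme of Gross \cite{Gross}, which is also the method of \cite{Ayaz}. We run it with oblique correction maps obtained by semidefinite duality, and we average it over all orderings of the measurements. The average is estimated by Hoeffding's device for $U$-statistics \cite{Hoeffding}. The measurements that enter the scheme are chosen by the method of conditional expectations \cite{AS}, which refines the discarding of bad batches in \cite{Gross,CP}. Our random matrix estimate adapts the moment comparison of Haagerup and Thorbj{\o}rnsen \cite{HT}; see also \cite[Theorem 4.4]{Pisier}.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $\oS=[N]\setminus S$. For a matrix $B$, the symbols $\|B\|$, $B^*$ and $B^\dagger$ stand for its spectral norm, transpose and pseudoinverse, and $\preceq$ is the semidefinite order. Block vectors and block matrices are set in bold. For $\bz=(z_j)_{j=1}^N$ with $z_j\in\R^d$, and for a $d\times d$ matrix $T\succ0$, let
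\[
\|\bz\|_{2,1}=\sum_j\|z_j\|_2,\qquad \|\bz\|_T^2=\sum_j\la Tz_j,z_j\ra .
\]
The restriction of $\bz$ to $S$ is $\bz_S$. The vector $\sgn(\bz)$ has blocks $z_j/\|z_j\|_2$, with $0/0=0$. For a random variable, $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\vare\in(0,1)$.

\section{Background on Fusion Frames}

Let $W_1,\dots,W_N$ be nonzero subspaces of $\R^d$ of dimension at most $k$, with orthogonal projections $P_j$. They form a fusion frame if $\sum_jP_j$ is invertible, and a tight one if this sum is a multiple of the identity. Replacing $\R^d$ by the span of the $W_j$ changes nothing in our problem. We may therefore assume that $d\le Nk$. The signal space is
\[
\cH=\{(x_j)_{j=1}^N:\ x_j\in W_j\text{ for all }j\}.
\]
Throughout, $\bx\in\cH$ is nonzero, $S=\{j:x_j\neq0\}$, $s=|S|$ and $\bu=\sgn(\bx)$. In particular $u_\ell=0$ for $\ell\in\oS$.

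\subsection{Sparse recovery problem}
For $A=(a_{ij})\in\R^{m\times N}$ let $\AP=(a_{ij}P_j)$. We observe $\by=\AP\bx=(\sum_ja_{ij}x_j)_{i=1}^m$ and solve
\[
(L1)\qquad \min_{\bz\in\cH}\|\bz\|_{2,1}\quad\text{subject to}\quad\AP\bz=\by .
\]
We say that $(L1)$ \emph{recovers} $\bx$ if $\bx$ is its only minimizer, and we put $\cN=\cH\cap\ker\AP$. We call $A$ a Bernoulli matrix if its entries are independent uniform signs, and a Gaussian matrix if they are independent standard normal variables.

\subsection{Relation with other recovery problems}
For a measurement map with independent Gaussian entries, the number of measurements needed for a given signal is the statistical dimension of its descent cone \cite{ALMT}. That theory covers $d=1$. It does not apply to $\AP$ in general, since this matrix has $md$ rows and contains only $mN$ random variables. The case in which all $W_j$ equal $\R^d$ is joint sparse recovery. There, Obozinski, Wainwright and Jordan \cite{OWJ} found a signal dependent threshold for support recovery by the group lasso with Gaussian designs; see \cite{CGMT} for a recent study of that estimator by Gaussian comparison. For general subspaces, \cite{BKR} contains an average case analysis in which $A$ is fixed and the nonzero blocks are random.

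\subsection{Congestion of a signal}

\begin{definition}\label{def}
A \emph{weight system} is a family $D=(D_j)_{j=1}^N$ of positive semidefinite $d\times d$ matrices with $D_j=P_jD_jP_j$. Put
\[
D_\Sigma=\sum_{j=1}^ND_j,\qquad \alpha(D)=\sum_{j\in S}\la D_ju_j,u_j\ra .
\]
We call $D$ \emph{$t$-redundant} if $tD_j\preceq D_\Sigma$ for all $j\in[N]$, and \emph{admissible} if $\sum_{\ell\in\oS}\|D_\ell\|<\alpha(D)$. The \emph{congestion} of $\bx$ is
\[
\kappa=\kappa(\bx)=\sup\{t:\ \text{some admissible weight system is $t$-redundant}\}.
\]
\end{definition}

Redundancy says that each direction in use is shared, so that no subspace carries more than a fraction $1/t$ of its weight. Admissibility limits the weight that may be placed off the support. For fixed $t$, the existence of such a system is decided by the value of a semidefinite program.

If $d=1$, then $\kappa=\min\{2s,N\}$. For the lower bound take $D_j=1$ on $S$ and spread a total weight just below $\min\{s,N-s\}$ evenly over $\oS$. The upper bound is in Proposition~\ref{bounds}, which also shows that $1\le\kappa\le N$ in general.

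\section{Nonuniform recovery with Bernoulli and Gaussian matrices}

The following is our main result.

\begin{theorem}\label{main}
Let $(W_j)_{j=1}^N$ be any subspaces of dimension at most $k$, and let $\bx\in\cH$ have congestion $\kappa$. Let $A\in\R^{m\times N}$ be a Bernoulli or Gaussian matrix with
\begin{equation}\label{cond}
m\ge C\big(\kappa\ln(eN/\kappa)+\ln(k/\vare)\big).
\end{equation}
Then $(L1)$ recovers $\bx$ with probability at least $1-\vare$.
\end{theorem}

The converse holds in the same generality. It is proved in Section~\ref{secconv}.

\begin{theorem}\label{converse}
In the setting of Theorem~\ref{main}, replace \eqref{cond} by
\[
\kappa\ge C\big(m+\ln(Nk/\vare)\big).
\]
Then, with probability at least $1-\vare$, the vector $\bx$ is not a minimizer of $(L1)$.
\end{theorem}

Hence, whenever $\kappa\ge C\ln(Nk/\vare)$, the transition from failure to success takes place between $m=c\kappa$ and $m=C\kappa\ln(eN/\kappa)$. In terms of the incoherence matrix, Theorem~\ref{main} gives the following.

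\begin{corollary}\label{cor}
Let $\rho=1+\|\Lambda_S\|_{2,\infty}^2$, where $\|\Lambda_S\|_{2,\infty}^2=\max_{\ell\in[N]}\sum_{j\in S\setminus\{\ell\}}\|P_jP_\ell\|^2$. The conclusion of Theorem~\ref{main} holds if
\[
m\ge C\big(\rho\ln(eN/\rho)+\ln(k/\vare)\big).
\]
\end{corollary}

Since $\rho\le1+\lambda\|\Lambda_S\|_\infty$, this improves \eqref{old} in the incoherence parameter and in the logarithms. The corollary is deduced in Section~\ref{secspecial}.

\subsection{Recovery lemma}
We work with the null space. The next lemma does not ask $\AP$ to be injective on vectors supported on $S$. For the mixed norm, such injectivity is not necessary for uniqueness; see \cite{FNT}.

\begin{lemma}\label{recovery}
Suppose that every $\bz\in\cN$ has the two properties
\begin{align}
&|\la\bu,\bz\ra|\le\tfrac12\|\bz_{\oS}\|_{2,1},\label{R1}\\
&\text{if }\bz_{\oS}=0,\text{ then }\la u_j,z_j\ra=0\text{ for all }j\in S.\label{R2}
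\end{align}
Then $(L1)$ recovers $\bx$.
\end{lemma}

\begin{proof}
Let $\bz\in\cN\setminus\{0\}$. If $\bz_{\oS}\neq0$, then \eqref{R1} gives
\[
\|\bx+\bz\|_{2,1}\ge\|\bx\|_{2,1}+\la\bu,\bz\ra+\|\bz_{\oS}\|_{2,1}>\|\bx\|_{2,1}.
\]
If $\bz_{\oS}=0$, then \eqref{R2} gives $\|x_j+z_j\|_2^2=\|x_j\|_2^2+\|z_j\|_2^2$ for every $j$, with the same conclusion.
\end{proof}

\subsection{Auxiliary results}

We begin with the random matrix estimate. Part (a) is needed for Theorem~\ref{main} and part (b) for Theorem~\ref{converse}. The method is that of \cite{HT}.

\begin{lemma}\label{wishart}
Let $n\ge1$ be an integer and let $B_1,\dots,B_N\in\R^{d\times d}$ satisfy $\|B_j\|\le1$ and $\|\sum_jB_jB_j^*\|\le n$. Let $A$ be Bernoulli or Gaussian, and $\bY=(a_{ij}B_j)\in\R^{md\times Nd}$. Each of the following holds with probability at least $1-\vare$.
\begin{enumerate}
\item[(a)] $\|\bY^*\bY-\E\bY^*\bY\|\le m/4$, provided $m\ge C(n+\ln(d/\vare))$.
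\item[(b)] $\|\bY\bY^*-\E\bY\bY^*\|\le n/4$, provided $n\ge C(m+\ln(d/\vare))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bX=\bX(A)$ be the centered matrix in question, let $\beta_j=B_jB_j^*$, and let $p$ be even. Assume first that $A$ is Gaussian. In case (a), with cyclic indices,
\[
\tr\bX^p=\sum_{i\in[m]^p}\sum_{j\in[N]^p}\tr(\beta_{j_1}\cdots\beta_{j_p})\prod_{\nu=1}^p\big(a_{i_\nu j_\nu}a_{i_\nu j_{\nu+1}}-\delta_{j_\nu j_{\nu+1}}\big).
\]
In case (b) the same formula holds with the brackets $a_{i_\nu j_\nu}a_{i_{\nu+1}j_\nu}-\delta_{i_\nu i_{\nu+1}}$. By Theorem~\ref{tools}(d), the expectation of the product is a sum over those pairings $\pi$ of the $2p$ Gaussian factors that have no pair inside a bracket. A pairing contributes $1$ if paired factors carry equal indices, and $0$ otherwise. The condition means that $i$ is constant on the blocks of a partition $\tau_\pi$ of $[p]$ and that $j$ is constant on the blocks of a partition $\sigma_\pi$. Both partitions depend only on $\pi$. Writing $|\sigma|$ for the number of blocks of $\sigma$, we get
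\begin{equation}\label{wick}
\E\tr\bX^p=\sum_\pi m^{|\tau_\pi|}\tr\beta(\sigma_\pi),\qquad
\beta(\sigma)=\sum_{j\text{ constant on the blocks of }\sigma}B_{j_1}B_{j_1}^*\cdots B_{j_p}B_{j_p}^* .
\end{equation}

We claim that $\|\beta(\sigma)\|\le n^{|\sigma|}$. Read the $2p$ letters of the product from right to left. For each block that has been entered and not yet completed, keep a tensor factor $\R^N$ that stores its index. The first letter of a block then acts as $y\mapsto\sum_jB_j^*y\otimes e_j$, and its last letter as the adjoint map $y\otimes e_j\mapsto B_jy$. Both maps have norm at most $\sqrt n$. Every other letter acts as $y\otimes e_j\mapsto B_jy\otimes e_j$ or $y\otimes e_j\mapsto B_j^*y\otimes e_j$, and has norm at most $1$. Each map is extended by the identity on the remaining tensor factors. Their composition is $\beta(\sigma)$, which proves the claim.

Let $X_0$ be the matrix $\bX$ in the case $d=1$, $N=n$, $B_j=1$. There $\beta(\sigma)=n^{|\sigma|}$, so \eqref{wick} yields $\E\tr\bX^p\le d\,\E\tr X_0^p$. If $A$ is Bernoulli, realize it as the sign pattern of a Gaussian matrix $G$. Checking the brackets one at a time shows $\bX(A)=\frac\pi2\E[\bX(G)\mid A]$. By Jensen's inequality, both ensembles therefore satisfy
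\[
\E\|\bX\|^p\le(\pi/2)^p\,d\,\E\tr X_0^p .
\]
The matrix $X_0$ is a centered Wishart matrix of size $r$ with $r'$ degrees of freedom, where $(r,r')=(n,m)$ in (a) and $(r,r')=(m,n)$ in (b). Let $p$ be the least even integer with $p\ge r+\ln(d/\vare)$. Theorem~\ref{tools}(b) and the assumption $r'\ge C(r+\ln(d/\vare))$ give
\[
\Prob(\|\bX\|>r'/4)\le dr\left(C'\,\frac{\sqrt{r'(r+p)}+r+p}{r'}\right)^p\le dr\,e^{-p}\le\vare.\qedhere
\]
\end{proof}

For the rest of this subsection let $q=\lceil\kappa\rceil\le N$. Fix $\zeta\in(0,1)$ and a set $J\subset\oS$ with $|J|\le q$, and define
\[
w_j=\zeta\quad(j\in S\cup J),\qquad w_j=1\quad(j\notin S\cup J).
\]
Later $J$ will index the largest blocks of a null vector outside $S$, and $\zeta$ will tend to zero. The matrices constructed below depend on $\zeta$ and $J$, but not on $A$.

The next lemma is the dual form of Definition~\ref{def}. It splits an error in block $j$ into a part $M_j$ that will be corrected and a part $F_j$ that can be tolerated.

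\begin{lemma}\label{split}
There are $d\times d$ matrices $Q\succ0$, $Q_j\succ0$ and $R_j=P_jR_jP_j\succeq0$ such that
\begin{equation}\label{dual}
\sum_jQ_j\preceq3qQ,\qquad\tr R_j\le w_j^2,\qquad P_j(Q+u_ju_j^*)P_j\preceq P_jQ_jP_j+R_j .
\end{equation}
Moreover, there are matrices $M_j,F_j$ with
\begin{equation}\label{MF}
P_j=P_jM_j+F_j,\qquad M_j(Q+u_ju_j^*)M_j^*\preceq Q_j,\qquad F_j(Q+u_ju_j^*)F_j^*\preceq R_j .
\end{equation}
\end{lemma}

\begin{proof}
We first prove \eqref{dual} for $J=\emptyset$, with $2q$ in place of $3q$. Let $D$ range over the weight systems with $\tr D_\Sigma=1$. Let $Z=(Z_1,\dots,Z_N,\tau)$ range over the tuples with $Z_j\succeq0$, $\tau\ge0$ and $\tau+\sum_j\tr Z_j=1$. Both sets are compact and convex. The function
\[
f(D,Z)=\sum_j\tr\big(Z_j(2qD_j-D_\Sigma)\big)+\tau\Big(\sum_jw_j^2\|D_j\|-\alpha(D)\Big)
\]
is continuous, convex in $D$ and linear in $Z$.

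Suppose that $\max_Zf(D,Z)\le0$ for some $D$. Then $D$ is $2q$-redundant and
\[
\zeta^2\sum_{j\in S}\|D_j\|+\sum_{\ell\in\oS}\|D_\ell\|\le\alpha(D).
\]
If $D$ vanished on $S$, this would force $D=0$. So $D$ is admissible, and $\kappa\ge2q$, which is false. Hence $\min_D\max_Zf>0$. The minimax theorem provides $Z$ with $\min_Df(D,Z)>0$. After a small perturbation we may assume that $\tau>0$ and that all $Z_j\succ0$.

Put $Q=\sum_jZ_j/\tau$ and $Q_j=2qZ_j/\tau$, so that $\sum_jQ_j=2qQ$. Apply the inequality $f>0$ to systems with a single nonzero member. By homogeneity,
\[
\tr\big(D_j(Q+u_ju_j^*-Q_j)\big)\le w_j^2\|D_j\|\qquad\text{whenever }D_j=P_jD_jP_j\succeq0 .
\]
Let $R_j$ be the positive part of $P_j(Q+u_ju_j^*-Q_j)P_j$. Choosing for $D_j$ the projection onto the range of $R_j$ gives $\tr R_j\le w_j^2$. This settles the case $J=\emptyset$. For general $J$, replace $(Q_j,R_j)$ by $(Q,0)$ for each $j\in J$. Then $\sum_jQ_j\preceq(2q+|J|)Q$, and \eqref{dual} follows.

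The matrix $P_jQ_jP_j+R_j$ is invertible on $W_j$. Let $G_j$ be its pseudoinverse, and set $M_j=Q_jG_j$ and $F_j=R_jG_j$. Then $P_jM_j+F_j=P_j$, and \eqref{dual} gives $G_j(Q+u_ju_j^*)G_j\preceq G_j$. For $V\in\{Q_j,R_j\}$ we have $\|G_j^{1/2}VG_j^{1/2}\|\le1$. Thus $\|V^{1/2}G_jV^{1/2}\|\le1$ and $VG_jV\preceq V$. This proves \eqref{MF}.
\end{proof}

The following estimate on the null space will allow us to stop the golfing scheme after a number of steps that does not depend on $k$.

\begin{lemma}\label{kernel}
There is a deterministic matrix $T\succ0$ with $3q\tr(TQ)\le2N$ and the following property. If $m\ge C(q+\ln(d/\vare))$, then with probability at least $1-\vare$,
\begin{equation}\label{ker}
\|\bz\|_{T^{-1}}^2\le\sum_jw_j^2\|z_j\|_2^2\qquad\text{for all }\bz\in\cN .
\end{equation}
\end{lemma}

\begin{proof}
For $T\succ0$ let $\Phi_j(T)=(P_jT^{-1}P_j+w_j^2P_j)^\dagger$. This map is continuous and increasing in $T$, and $\Phi_j(T)\preceq w_j^{-2}P_j$. Also $\|T^{-1/2}\Phi_j(T)^{1/2}\|\le1$, so $\Phi_j(T)\preceq T$. The sequence
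\[
T_0=\frac{N}{6qd}\,Q^{-1},\qquad T_{\nu+1}=T_0+\frac1{6q}\sum_j\Phi_j(T_\nu)
\]
is increasing and bounded. Its limit satisfies $T=T_0+\frac1{6q}\sum_j\Phi_j$, where $\Phi_j=\Phi_j(T)$. By \eqref{dual},
\[
\tr(\Phi_jQ)\le\tr(\Phi_jQ_j)+\tr(\Phi_jR_j)\le\tr(TQ_j)+1 .
\]
Summing over $j$, we obtain $\tr(TQ)\le\frac N{6q}+\frac12\tr(TQ)+\frac N{6q}$. This is the stated trace bound.

The matrices $B_j=T^{-1/2}\Phi_j^{1/2}$ satisfy the assumptions of Lemma~\ref{wishart} with $n=6q$. Given $\bz\in\cN$, put $v_j=(\Phi_j^\dagger)^{1/2}z_j$. Then $B_jv_j=T^{-1/2}z_j$, and hence $\bY\bv=0$. On the event of Lemma~\ref{wishart}(a),
\[
m\|\bz\|_{T^{-1}}^2=\la(\E\bY^*\bY)\bv,\bv\ra\le\frac m4\|\bv\|_2^2=\frac m4\Big(\|\bz\|_{T^{-1}}^2+\sum_jw_j^2\|z_j\|_2^2\Big),
\]
which implies \eqref{ker}.
\end{proof}

We now set up the averaged golfing scheme. Let $\bM$ and $\bF$ be the block diagonal matrices with blocks $M_j$ and $F_j$. An $N\times N$ matrix $\Delta$ acts on block vectors by $(\Delta\br)_j=\sum_\ell\Delta_{j\ell}r_\ell$. For $\xi\in\R^N$ let $\Delta(\xi)=I_N-\xi\xi^*$. Put
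\[
L=\lceil\ln(eN/q)\rceil,\qquad p_n=2L/n\ge2\quad(n\in[L]).
\]
Given $N\times N$ matrices $\Delta_1,\dots,\Delta_{m_0}$ with $m_0\ge L$, let $\bg^{(0)}=\bu$ and
\begin{equation}\label{gn}
\bg^{(n)}=\frac{(m_0-n)!}{m_0!}\sum_{\substack{i_1,\dots,i_n\in[m_0]\\ \text{distinct}}}\Delta_{i_n}\bM\,\Delta_{i_{n-1}}\bM\cdots\Delta_{i_1}\bM\,\bu,\qquad n\in[L].
\end{equation}
All quantities that we need to control are collected in
\[
\Psi(\Delta_1,\dots,\Delta_{m_0})=\frac{64^L}{q}\sum_{n=1}^L\sum_{j=1}^N\left(\frac{\|F_jg_j^{(n)}\|_2}{w_j}\right)^{p_n}+\frac{16}{q}\,\|\bM\bg^{(L)}\|_T^2 .
\]
Because the indices in \eqref{gn} are distinct, $\bg^{(n)}$ is affine in each $\Delta_i$. Hence $\Psi$ is convex in each of its arguments separately.

\begin{lemma}\label{moment}
Let $K\ge1$ and $m_0\ge C_0K^2qL$, where $C_0$ is a universal constant. Let $\xi_1,\dots,\xi_{m_0}$ be independent copies of a row of $A$. Then
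\[
\E\,\Psi\big(K\Delta(\xi_1),\dots,K\Delta(\xi_{m_0})\big)\le1 .
\]
\end{lemma}

\begin{proof}
Fix $n\in[L]$, and put $p=p_n$ and $h=\lfloor m_0/n\rfloor$. Then $p/h\le4L/m_0\le1$. For disjoint sets $I_1,\dots,I_n\subset[m_0]$ of size $h$, let $\bar\Delta_\nu=\frac Kh\sum_{i\in I_\nu}\Delta(\xi_i)$. By symmetry, $\bg^{(n)}$ is the average of the vectors
\begin{equation}\label{blocks}
\bar\Delta_n\bM\cdots\bar\Delta_1\bM\,\bu
\end{equation}
over all choices of $I_1,\dots,I_n$. By the triangle inequality, it is enough to prove our moment bounds for one vector \eqref{blocks}. Its factors $\bar\Delta_\nu$ are independent.

For a random block vector $\br$, let $[\br]$ be the least number such that
\[
\Big\|\Big(\sum_j\la y,r_j\ra^2\Big)^{1/2}\Big\|_{L^p}\le[\br]\,\la Qy,y\ra^{1/2}\qquad\text{for all }y\in\R^d .
\]
By \eqref{dual} and \eqref{MF}, $[\bM\bu]\le\sqrt{3q}$. Let $\br$ be independent of $\bar\Delta=\bar\Delta_\nu$. Fix $y$ and $j$, and put $b=(\la y,r_\ell\ra)_{\ell=1}^N$. Then
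\[
\la y,(\bar\Delta\br)_j\ra=\frac Kh\sum_{i\in I_\nu}\big(b_j-\xi_{ij}\la\xi_i,b\ra\big).
\]
Apply Theorem~\ref{tools}(a) conditionally on $\br$, and then integrate over $\br$. This gives
\begin{equation}\label{onestep}
\big\|\la y,(\bar\Delta\br)_j\ra\big\|_{L^p}\le\eta\,[\br]\,\la Qy,y\ra^{1/2},\qquad\eta=CK\sqrt{L/m_0}.
\end{equation}
Since $p\ge2$, any random variables $X_j$ satisfy $\|(\sum_jX_j^2)^{1/2}\|_{L^p}^2\le\sum_j\|X_j\|_{L^p}^2$. Use \eqref{onestep} with $M_j^*y$ in place of $y$ and sum over $j$. Then use it with the rows of $F_j$ in place of $y$ and sum over the rows. As $\sum_jM_jQM_j^*\preceq3qQ$ and $\tr(F_jQF_j^*)\le w_j^2$, we obtain
\[
[\bM\bar\Delta\br]\le\theta\,[\br],\qquad\big\|\,\|F_j(\bar\Delta\br)_j\|_2\big\|_{L^p}\le\eta\,w_j\,[\br],\qquad\text{where }\theta=\eta\sqrt{3q}.
\]
Iterating these bounds along \eqref{blocks} yields
\[
\big\|\,\|F_jg_j^{(n)}\|_2\big\|_{L^{p_n}}\le w_j\theta^n,\qquad[\bM\bg^{(n)}]\le\sqrt{3q}\,\theta^n .
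\]
For $n=L$ we have $p=2$, and summation over an eigenbasis of $T$ gives
\[
\E\|\bM\bg^{(L)}\|_T^2\le3q\,\theta^{2L}\tr(TQ)\le2N\theta^{2L}.
\]
Finally, $np_n=2L$ and $N/q\le e^L$. Therefore
\[
\E\Psi\le\frac Nq\,\theta^{2L}\big(L\,64^L+32\big)\le(128e\,\theta^2)^L .
\]
If $C_0$ is large enough, then $\theta\le1/20$ and the last expression is at most $1$.
\end{proof}

Convexity turns this bound in expectation into a statement with exponentially small failure probability.

\begin{lemma}\label{select}
Let $K=648$ and $m_0=\lceil C_0K^2qL\rceil$, and assume $m\ge2Km_0$. With probability at least $1-e^{-m/(8K)}$, the matrix $A$ has rows $\xi_1,\dots,\xi_{m_0}$ such that $\Psi(\Delta(\xi_1),\dots,\Delta(\xi_{m_0}))\le1$.
\end{lemma}

\begin{proof}
Let $\Psi_i(\Delta_1,\dots,\Delta_i)$ be the expectation of $\Psi$ when its last $m_0-i$ arguments are independent copies of $K\Delta(\xi)$, with $\xi$ distributed as a row of $A$. These functions are finite, $\Psi_{m_0}=\Psi$, and $\Psi_0\le1$ by Lemma~\ref{moment}.

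We inspect the rows of $A$ in order. Suppose that $\xi_1,\dots,\xi_{i-1}$ have been accepted, and put
\[
\varphi(\Delta)=\Psi_i\big(\Delta(\xi_1),\dots,\Delta(\xi_{i-1}),\Delta\big),\qquad
\psi=\Psi_{i-1}\big(\Delta(\xi_1),\dots,\Delta(\xi_{i-1})\big).
\]
We accept the next row $\xi$ as $\xi_i$ if $\varphi(\Delta(\xi))\le\psi$. Once $m_0$ rows have been accepted, they satisfy $\Psi\le\Psi_0\le1$.

Condition on the rows already inspected. Since $\varphi$ is convex, a subgradient at $0$ gives a decomposition $\varphi=\varphi(0)+\gamma+\chi$, where $\gamma$ is linear and $\chi$ is convex with $\chi\ge0=\chi(0)$. As $\E\Delta(\xi)=0$ and $\chi(K\Delta)\ge K\chi(\Delta)$,
\[
\psi=\E\varphi(K\Delta(\xi))\ge\varphi(0)+K\,\E\chi(\Delta(\xi)).
\]
The row is therefore accepted if $\gamma(\Delta(\xi))\le0$ and $\chi(\Delta(\xi))\le K\E\chi(\Delta(\xi))$. By Markov's inequality, the second condition fails with probability at most $1/K$.

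The variable $X=\gamma(\Delta(\xi))$ is a centered polynomial of degree at most two in $\xi$. Theorem~\ref{tools}(c) and H\"older's inequality give $\E|X|\ge\|X\|_{L^2}/9$. On the other hand,
\[
\tfrac12\E|X|=\E\max\{-X,0\}\le\|X\|_{L^2}\,\Prob(X\le0)^{1/2}.
\]
So $\Prob(X\le0)\ge1/324=2/K$, which also holds if $X$ vanishes identically. Thus each inspected row is accepted with conditional probability at least $1/K$. The probability that fewer than $m_0$ rows are accepted is at most the probability that a binomial variable with parameters $m$ and $1/K$ is below half its mean. By Chernoff's bound, this is at most $e^{-m/(8K)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Fix $\zeta\in(0,1)$, and let $J$ run through the subsets of $\oS$ of size $\min\{q,N-s\}$. There are at most $(eN/q)^q$ of them. Put $\vare'=\frac\vare2(eN/q)^{-q}$. We have $d\le Nk$ and
\[
\ln N\le q\ln(eN/q)\le qL\le4\kappa\ln(eN/\kappa).
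\]
Hence \eqref{cond} allows us to apply Lemmas~\ref{kernel} and \ref{select} to each $J$, with failure probability at most $\vare'$ each. Let $\Omega_\zeta$ be the event that both conclusions hold for all $J$. Then $\Prob(\Omega_\zeta)\ge1-\vare$.

Assume that $\Omega_\zeta$ occurs, and let $\bz\in\cN$. Put $\sigma=\|\bz_{\oS}\|_{2,1}$, choose $J$ to index the largest blocks of $\bz_{\oS}$, and let $J'=\oS\setminus J$. Then
\begin{equation}\label{flat}
\max_{\ell\in J'}\|z_\ell\|_2\le\sigma/q,\qquad\sum_{\ell\in J'}\|z_\ell\|_2\le\sigma .
\end{equation}
From now on we use the matrices that belong to this $J$, and we form $\bg^{(n)}$ with the rows given by Lemma~\ref{select}. The inequality $\Psi\le1$ implies
\begin{equation}\label{good}
\Big(\sum_j\big(\|F_jg_j^{(n)}\|_2/w_j\big)^{p_n}\Big)^{1/p_n}\le q^{1/p_n}8^{-n}\quad(n\in[L]),\qquad\|\bM\bg^{(L)}\|_T\le\frac{\sqrt q}4 .
\end{equation}

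Since $\bz\in\cH$, the identity in \eqref{MF} gives $\la\br,\bz\ra=\la\bF\br,\bz\ra+\la\bM\br,\bz\ra$ for every block vector $\br$. Since $\AP\bz=0$, we have $\Delta(\xi)\bz=\bz$ for every row $\xi$ of $A$. As $\Delta(\xi)$ is symmetric, this shows $\la\bM\bg^{(n)},\bz\ra=\la\bg^{(n+1)},\bz\ra$ for $0\le n<L$. Consequently,
\begin{equation}\label{telescope}
\la\bu,\bz\ra=\sum_{n=0}^L\la\bF\bg^{(n)},\bz\ra+\la\bM\bg^{(L)},\bz\ra .
\end{equation}

We estimate three contributions to \eqref{telescope}. First consider the blocks in $J'$, where $w_\ell=1$ and $u_\ell=0$. By \eqref{flat}, the sequence $(\|z_\ell\|_2)_{\ell\in J'}$ has norm at most $\sigma q^{-1/p_n}$ for the exponent conjugate to $p_n$. H\"older's inequality and \eqref{good} give
\[
\sum_{n=0}^L\sum_{\ell\in J'}|\la F_\ell g_\ell^{(n)},z_\ell\ra|\le\sum_{n\ge1}8^{-n}\sigma=\frac\sigma7 .
\]
Next let $j\in S\cup J$. Then $\|F_ju_j\|_2\le\zeta$ by \eqref{dual} and \eqref{MF}, and $\|F_jg_j^{(n)}\|_2\le\zeta\sqrt q\,8^{-n}$ for $n\ge1$ by \eqref{good}. Together these blocks contribute at most $2\zeta\sqrt q\,\|\bz\|_{2,1}$ to the sum over $n$. Finally, by \eqref{good}, \eqref{ker} and \eqref{flat},
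\[
|\la\bM\bg^{(L)},\bz\ra|\le\frac{\sqrt q}4\,\|\bz\|_{T^{-1}}\le\frac{\sqrt q}4\Big(\frac\sigma{\sqrt q}+\zeta\|\bz\|_{2,1}\Big).
\]
Adding the three bounds, we find
\begin{equation}\label{R1z}
|\la\bu,\bz\ra|\le\tfrac12\|\bz_{\oS}\|_{2,1}+3\zeta\sqrt q\,\|\bz\|_{2,1}.
\end{equation}

Suppose in addition that $\bz_{\oS}=0$. Then $\|\bz\|_{T^{-1}}\le\zeta\|\bz\|_2$ by \eqref{ker}. Also $\|\bM\bu\|_T^2\le3q\tr(TQ)\le2N$. So for $j\in S$,
\begin{equation}\label{R2z}
|\la u_j,z_j\ra|\le|\la F_ju_j,z_j\ra|+|\la M_ju_j,z_j\ra|\le\zeta\big(1+\sqrt{2N}\big)\|\bz\|_2 .
\end{equation}

By the reverse Fatou lemma, with probability at least $1-\vare$ infinitely many of the events $\Omega_{1/2},\Omega_{1/3},\dots$ occur. In that case \eqref{R1z} and \eqref{R2z} hold for arbitrarily small $\zeta$. Thus every $\bz\in\cN$ satisfies \eqref{R1} and \eqref{R2}, and Lemma~\ref{recovery} completes the proof.\qed

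\begin{remark}
In the usual golfing scheme, one partition of the rows has to serve all steps. The averaging in \eqref{gn} lets us choose a new partition for each term of \eqref{telescope}. The $n$th term is estimated with $n$ batches of about $m_0/n$ rows and with moments of order $2L/n$. The ratio of the moment order to the batch size is then the same for all $n$, which is why only one logarithm appears.
\end{remark}

\subsection{Special cases}\label{secspecial}

The congestion can be estimated by familiar quantities. The proofs use only Definition~\ref{def}.

\begin{proposition}\label{bounds}
Let $\bx\in\cH$ be nonzero.
\begin{enumerate}
\item[(a)] $1\le\kappa\le\|\sum_{j=1}^NP_j\|\le N$.
\item[(b)] $\kappa\le1+2\|\Lambda_S\|_{2,\infty}^2$ and $\kappa\le2s$.
\item[(c)] Let $b_-$ and $b_+$ be the smallest and largest eigenvalues of $\sum_{j\in S}P_j$. Then $\kappa\ge b_-$. If all $W_j$ have dimension $k$ and the $u_j$, $j\in S$, are independent and uniform on the unit spheres of the $W_j$, then $\kappa\le4b_++2\ln(N/\vare)$ with probability at least $1-\vare$.
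\end{enumerate}
\end{proposition}

\begin{proof}
The system with $D_j=P_j$ on $S$ and $D_\ell=0$ on $\oS$ is admissible and $\max\{1,b_-\}$-redundant. This gives both lower bounds. For the upper bounds, let $D$ be admissible and $t$-redundant. Then
\begin{equation}\label{compress}
tD_j\preceq P_jD_\Sigma P_j\qquad(j\in[N]).
\end{equation}

(a) Taking traces in \eqref{compress} and summing gives $t\tr D_\Sigma\le\|\sum_jP_j\|\tr D_\Sigma$.

(b) By \eqref{compress}, $t\|D_j\|\le\|D_j\|+\sum_{\ell\ne j}\|P_jP_\ell\|^2\|D_\ell\|$. Put $\sigma=\sum_{j\in S}\|D_j\|$. Admissibility gives $\sum_{\ell=1}^N\|D_\ell\|<2\sigma$, so $\sigma>0$. Summing over $j\in S$, we get $t\sigma\le\sigma+2\sigma\|\Lambda_S\|_{2,\infty}^2$, and also $t\sigma\le2s\sigma$.

(c) The map $\mathcal E(Y)=\frac1{2b_+}\sum_{j\in S}P_jYP_j$ preserves the semidefinite order, is self-adjoint for the trace inner product, and satisfies $\mathcal E(I)\preceq I/2$. Let
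\[
U=\sum_{j\in S}u_ju_j^*,\qquad V=\sum_{n\ge0}\mathcal E^n(U),\qquad\mu=\max_{\ell\in[N]}\tr(P_\ell V).
\]
If $t\ge2b_+$, then \eqref{compress} on $S$ and admissibility on $\oS$ give $\tr(D_\Sigma V)\le\tr(D_\Sigma\mathcal E(V))+\mu\alpha(D)$. Since $V-\mathcal E(V)=U$, it follows that $t\alpha(D)\le\tr(D_\Sigma U)\le\mu\alpha(D)$. Thus $\kappa\le\max\{2b_+,\mu\}$.

Fix $\ell$ and put $H=\frac12\sum_{n\ge0}\mathcal E^n(P_\ell)$. Then $0\preceq H\preceq I$, $\tr H\le k$, and $\tr(P_\ell V)=2X$ with $X=\sum_{j\in S}\la Hu_j,u_j\ra$. The summands of $X$ are independent and lie in $[0,1]$, and $\E X=k^{-1}\tr(H\sum_{j\in S}P_j)\le b_+$. Hence $\E e^X\le e^{(e-1)b_+}$ and $\Prob(X>2b_++\ln(N/\vare))\le\vare/N$. A union bound over $\ell$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $f(t)=t\ln(eN/t)$ increases on $(0,N]$, and $\kappa/2\le\rho\le N$ by Proposition~\ref{bounds}(b). So $f(\kappa)\le2f(\kappa/2)\le2f(\rho)$, and Theorem~\ref{main} applies.
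\end{proof}

\begin{remark}
Part (c) concerns the random signal model of \cite{BKR}. Suppose that the subspaces indexed by $S$ form a fusion frame with $b_+\le Cb_-$. Taking traces shows that both bounds are of order $sk/d$. If $sk/d\ge\ln(Nk/\vare)$, then a typical signal is recovered from $C\frac{sk}d\ln\frac{eNd}{sk}$ measurements, regardless of the angles and of the subspaces outside $S$. Up to the logarithm, this is the number $sk$ of unknowns divided by the length $d$ of one measurement.
\end{remark}

\section{A Necessary Condition for Recovery}\label{secconv}

Suppose that $\bx$ minimizes $(L1)$. Then some subgradient of $\|\cdot\|_{2,1}$ at $\bx$, taken in $\cH$, is orthogonal to $\cN$. This means that there are $h_1,\dots,h_m\in\R^d$ such that the vectors $v_j=P_j\sum_ia_{ij}h_i$ satisfy
\begin{equation}\label{cert}
v_j=u_j\quad(j\in S),\qquad\|v_\ell\|_2\le1\quad(\ell\in\oS).
\end{equation}
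We show that a highly redundant admissible system rules this out.

\begin{proof}[Proof of Theorem~\ref{converse}]
Let $t=\kappa/2$; we may assume $t\ge1$. Fix an admissible $t$-redundant system $D$ and write $\alpha=\alpha(D)>0$. Let $T=D_\Sigma/t$, and let $\Pi$ be the projection onto the range of $T$. This range contains the range of each $D_j$. Put
\[
B_j=(T^\dagger)^{1/2}D_j^{1/2},\qquad\bY=(a_{ij}B_j),\qquad\bc=(D_j^{1/2}u_j)_{j=1}^N .
\]
Then $\|B_j\|\le1$, $\sum_jB_jB_j^*=t\Pi$ and $\|\bc\|_2^2=\alpha$. By Lemma~\ref{wishart}(b) with $n=\lceil t\rceil\le2t$, we have with probability at least $1-\vare/2$ that
\begin{equation}\label{ev1}
\|\bY\bY^*-t\,I_m\otimes\Pi\|\le t/2 .
\end{equation}

The vector $\bY\bc$ has independent blocks $X_i=\sum_ja_{ij}B_jc_j$, and $\E\|X_i\|_2^2\le\alpha$. A coordinate $X$ of $X_i$ with variance $\sigma^2>0$ is a Bernoulli or Gaussian sum. Its even moments are at most those of a normal variable with that variance, so $\E\exp(X^2/(4\sigma^2))\le\sqrt2$. Averaging over the coordinates with weights proportional to their variances, Jensen's inequality gives $\E\exp(\|X_i\|_2^2/(4\alpha))\le\sqrt2$. Therefore
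\begin{equation}\label{ev2}
\|\bY\bc\|_2^2<t\alpha/4
\end{equation}
outside an event of probability at most $2^{m/2}e^{-t/16}\le\vare/2$.

Assume that \eqref{cert}, \eqref{ev1} and \eqref{ev2} all hold, and let $\bff=(T^{1/2}h_i)_{i=1}^m$. The blocks of $\bff$ lie in the range of $\Pi$, and $(\bY^*\bff)_j=D_j^{1/2}v_j$. By \eqref{ev1}, \eqref{cert} and admissibility,
\[
\frac t2\|\bff\|_2^2\le\|\bY^*\bff\|_2^2=\sum_j\la D_jv_j,v_j\ra\le\alpha+\sum_{\ell\in\oS}\|D_\ell\|\le2\alpha .
\]
By \eqref{cert} we also have $\la\bc,\bY^*\bff\ra=\alpha$. Hence
\[
\alpha^2\le\|\bY\bc\|_2^2\,\|\bff\|_2^2<\frac{t\alpha}4\cdot\frac{4\alpha}t=\alpha^2,
\]
a contradiction.
\end{proof}

\section{Examples}

The first example compares congestion with incoherence. The others examine the logarithmic terms in the two theorems. In this section $A$ is a Bernoulli matrix with columns $a_j$.

\paragraph{Maximal coherence, bounded congestion.}
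Index the coordinates of $\R^d$ by the pairs $\{j,\ell\}\subset[N]$, and let $W_j$ be spanned by the $N-1$ basis vectors whose index contains $j$. Any two of these subspaces intersect. So $\Lambda$ is the same as for identical subspaces, and the right side of \eqref{old} is at least of order $s$. However, $\sum_jP_j=2I$, so $\kappa\le2$ by Proposition~\ref{bounds}(a). Any fixed signal, of any sparsity, is recovered with probability $1-\vare$ from $C\ln(N/\vare)$ measurements.

\paragraph{Both ends of the gap occur.}
Let $k=1$, $N=s^3$ and $s\to\infty$. First let $W_j=\R e_0$ for $j\in S$ and $W_\ell=\R e_\ell$ for $\ell\in\oS$, where $e_0$ and the $e_\ell$ are orthonormal. Then $\kappa=s$. The null space is trivial once the columns $a_j$, $j\in S$, are linearly independent. So $m=C\kappa$ suffices with probability tending to one.

Now let $d=1$ and let $\bx$ be positive on $S$, so that $\kappa=2s$. The need for a logarithm in this scalar case is classical; here is a short argument for Bernoulli matrices. Let $m=\lfloor s\ln(N)/16\rfloor$ and $\mu=\frac2s\sum_{j\in S}a_j$. With probability tending to one, $\|\mu\|_\infty\le1$ and $\|\mu\|_2^2\le8m/s\le\frac12\ln N$. Condition on such a $\mu$, and put $\omega_\ell=\prod_i(1+\mu_ia_{i\ell})\ge0$ for $\ell\in\oS$. Then
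\[
\E\omega_\ell=1,\qquad\E\omega_\ell a_\ell=\mu,\qquad\E\omega_\ell^2\le e^{\|\mu\|_2^2}\le\sqrt N .
\]
Both $m\sqrt N$ and $m^2$ are $o(N)$. By Chebyshev's inequality, the averages over $\oS$ of $\omega_\ell$, $\omega_\ell a_\ell$ and $a_\ell a_\ell^*$ differ from $1$, $\mu$ and $I$ by $o(1)$ in norm, in probability. A vector $h\in\R^m$ as in \eqref{cert} has $|\la h,a_\ell\ra|\le1$ on $\oS$. It would therefore satisfy $\|h\|_2\le1+o(1)$ and $2=\la h,\mu\ra\le1+o(1)$. So recovery fails with probability tending to one, although $m$ is of order $\kappa\ln(eN/\kappa)$.

\paragraph{The dimension $k$ cannot be dropped from \eqref{cond}.}
Let $m\to\infty$ and $N=m^3$. Let $\mathcal A$ be the set of $m\times N$ sign matrices $B$ with $BB^*\succeq\frac N2I$. By Chebyshev's inequality, $\Prob(A\in\mathcal A)\to1$. For $B\in\mathcal A$, let $z_j^B$ be the projection of the $j$th basis vector of $\R^N$ onto $\ker B$. Then $\|z_j^B\|_2^2\ge1-2m/N\ge1/2$. In the orthogonal direct sum of the spaces $\ker B$, define $W_j=\operatorname{span}\{z_j^B:B\in\mathcal A\}$. Then $\sum_jP_j\preceq2I$, so $\kappa\le2$.

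Take $x_j=\sum_Bz_j^B$ for all $j$, so that $S=[N]$. If $A\in\mathcal A$, then $\bz^A=(z_j^A)_j$ belongs to $\cN$ and $\la\bu,\bz^A\ra>0$. So $\bx$ is not a minimizer, although $m/(\kappa\ln N)\to\infty$. This shows that some dependence on $k$ is needed. It does not show that $\ln k$ is the exact order.

\paragraph{The logarithm in Theorem~\ref{converse} is needed.}
Let $m=2$. For an integer $r\to\infty$, let $n=r2^r$, $s=k=rn+1$ and $\R^d=(\R^s)^n$. Outside $S$, use each of the $n$ factors $\R^s$ exactly $r$ times as a subspace. For $j\in S=[s]$, let $W_j$ be spanned by $u_j=n^{-1/2}(e_j,\dots,e_j)$. The system $D_j=P_j$, $j\in[N]$, is admissible and $r$-redundant. So $\kappa\ge r\ge c\ln(Nk)$.

With probability at least $1-2e^{-r}$, there is a factor whose $r$ columns are all parallel to $(1,1)$, and another whose columns are all parallel to $(1,-1)$. Let $\bz\in\cN$, with $z_j=c_ju_j$ for $j\in S$. Take the difference of the two measurements in the first factor and their sum in the second. This gives $(a_{1j}-a_{2j})c_j=(a_{1j}+a_{2j})c_j=0$. Hence $\bz_S=0$, and by Lemma~\ref{recovery} two measurements recover $\bx$.

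\section{Appendix}

We collect the standard facts used above. Part (a) is Bernstein's inequality \cite[Theorem 2.8.1]{Vershynin}, applied to centered products of subgaussian variables and integrated. Part (b) is the integrated form of \cite[Theorem 4.6.1]{Vershynin}. Part (c) is hypercontractivity; see \cite[Section 9.1]{ODonnell} and \cite[Theorem 5.10]{Janson}. Part (d) is the diagram formula \cite[Theorem 3.12]{Janson}.

\begin{theorem}\label{tools}
Let $\xi,\xi_1,\dots,\xi_h$ be independent Bernoulli vectors, or independent standard Gaussian vectors, in $\R^N$, and let $p\ge1$.
\begin{enumerate}
\item[(a)] For $b\in\R^N$ and $j\in[N]$,
\[
\Big\|\frac1h\sum_{i=1}^h\big(b_j-\xi_{ij}\la\xi_i,b\ra\big)\Big\|_{L^p}\le C\Big(\sqrt{\frac ph}+\frac ph\Big)\|b\|_2 .
\]
\item[(b)] If $G$ is an $r'\times r$ Gaussian matrix, then
\[
\big(\E\|G^*G-r'I_r\|^p\big)^{1/p}\le C\big(\sqrt{r'(r+p)}+r+p\big).
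\]
\item[(c)] If $X$ is a polynomial of degree at most two in $\xi$, then $\E X^4\le81(\E X^2)^2$.
\item[(d)] If $g_1,\dots,g_{2n}$ are centered and jointly Gaussian, then
\[
\E\prod_{\nu=1}^n\big(g_{2\nu-1}g_{2\nu}-\E g_{2\nu-1}g_{2\nu}\big)=\sum_\pi\prod_{\{a,b\}\in\pi}\E g_ag_b,
\]
where $\pi$ runs over the pairings of $[2n]$ that contain no pair $\{2\nu-1,2\nu\}$.
\end{enumerate}
\end{theorem}

\end{document}
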